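\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tT}{\widetilde\Theta}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\TS}{\mathbf{TS}}
\newcommand{\Gain}{\mathbf{Gain}}
\newcommand{\Est}{\mathbf{Est}}
\newcommand{\Drop}{\mathbf{Drop}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Price of Markovian Contexts in Cross-Learning\\
Contextual Bandits with Graphical Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
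\maketitle

\begin{abstract}
In a repeated first-price auction, the outcome of one bid can be reused for
all higher bids and all private values. Cross-learning contextual bandits with
graphical feedback model this reuse. Against adversarial losses their regret
is $\tO(\sqrt{\alpha T})$, where $\alpha$ is the independence number, provided
that the contexts are i.i.d. We study contexts generated by an unknown Markov
chain with mixing time $\tau$. For every $\alpha\ge2$, the worst-case rate
becomes $\tT(\min\{\sqrt{\alpha\tau T},\alpha^{1/3}T^{2/3}\})$. On any fixed
strongly observable graph, however, the cost of dependence saturates. We prove
a $\sqrt T$ bound whose leading term involves neither $\tau$ nor the number of
contexts and is governed by a graph on \emph{pairs} of arms. For standard
cross-learning with $K$ arms, the rate for slowly mixing chains and long
horizons is $\tT(K^{3/2}\sqrt T)$, against $\tT(\sqrt{KT})$ for i.i.d.\
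contexts. For the one-sided feedback of first-price auctions, the rate remains
$\tT(\sqrt T)$ for all $\tau\le T^{1/4}$. Our main upper bounds use minimax
duality and are not computationally efficient.
\end{abstract}

\section{Introduction}

A bidder in a first-price auction often learns only the winning bid. That
number determines what every higher bid would have earned, under every private
value the bidder might have had. Cross-learning contextual bandits with
graphical feedback abstract this situation \citep{Bal19,Han24}. There are $K$
arms and a directed graph $G$ on them, and playing an arm reveals, in all
contexts, the losses of the arms it points to.

With adversarial losses, the theory of this model rests on independent
contexts. \citet{SZ23} proved regret $\tO(\sqrt{KT})$ when each arm reveals
only itself. \citet{HH25} proved $\tO(\sqrt{\alpha T})$ for every strongly
observable graph. Some assumption is needed, because an adversary who presents
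a new context in each round forces linear regret. But independence is a poor
description of most context streams. One user generates many impressions in a
row, and traffic passes through long regimes.

We therefore let the contexts follow an unknown stationary Markov chain with
mixing time $\tau$. The standard remedy is to split time into $\tO(\tau)$
nearly independent subsequences, which gives $\tO(\sqrt{\alpha\tau T})$. Under
full information the factor $\sqrt\tau$ is unnecessary, since exponential
weights can update every context without looking at which ones occurred. Under
partial feedback the contexts decide which arms are observed. Does dependence
then have a price, and how large can it be?

\begin{theorem}[Informal]\label{thm:informal}
For Markovian contexts and oblivious adversarial losses:
\begin{enumerate}
\item The worst-case minimax regret over strongly observable graphs with
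independence number at most $\alpha$, for $2\le\alpha\le T$, is
$\tT(\min\{\sqrt{\alpha\tau T},\alpha^{1/3}T^{2/3}\})$.
\item Every strongly observable graph admits regret
$\tO(\sqrt{\delta\mu T}+\mu(\tau^2T)^{1/3})$. Here $\delta$ is its domination
number, and $\mu\le\binom K2$ is the maximum acyclic subgraph number of an
associated graph on pairs of arms.
\item If each arm reveals only itself, the long-horizon minimax regret is
$\tT(\sqrt{K\tau T})$ for $\tau\le K$, and $\tT(K^{3/2}\sqrt T)$ for all
$\tau\ge K^{C\log K}$, where $C$ is an absolute constant.
\item Under one-sided feedback, the minimax regret is $\tT(\sqrt T)$ for all
$\tau\le T^{1/4}$.
\end{enumerate}
\end{theorem}

The notation $\tO$ hides powers of $\log(KT)$. The bounds
$\tO(\sqrt{\alpha\tau T})$ and $\tO(\sqrt{K\tau T})$, which come from the
i.i.d.\ theory, also hide logarithms of the number of contexts. Our other
upper bounds do not depend on that number.

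Part 1 shows that the i.i.d.\ guarantee fails under dependence, already for
$\alpha=2$. Parts 2 and 3 show that on a fixed graph the damage to the leading
term is bounded, however slowly the chain mixes, and they identify the bound
for the original cross-learning model. Part 4 covers the motivating
application. Rounding bids up to a grid of size $T$ costs $O(1)$. Hence a
bidder with Markovian values who faces oblivious adversarial competitors, and
sees only winning bids, can achieve regret $\tO(\sqrt T)$ against every bidding
policy when $\tau\le T^{1/4}$.

\paragraph{Contributions.}
We give a correction to posterior sampling that earns back the estimation
variance caused by dependence. We give two ways to handle rarely observed
pairs of arms, one for general graphs and one for one-sided feedback. We also
give a single construction that yields the matching lower bounds, even when
the learner knows the chain.

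\subsection{Technical Overview}

\paragraph{Why pairs matter.}
Suppose a context is undecided between arms $a$ and $a'$, and both losses
contain the same slowly changing noise. With i.i.d.\ contexts, observations of
$a$ and $a'$ are interleaved and the noise cancels. With persistent contexts,
they may come from different stretches of time. Useful information then comes
only from contexts that can cheaply observe both arms. We accordingly estimate
loss differences, giving both arms the same weights in time.

\paragraph{Earning back the variance.}
Let $d_t$ be the loss difference and $w_t$ the random weight of round $t$.
Dependence adds cross terms $\E[w_sw_t]d_sd_t$ to the second moment of
$\sum_tw_td_t$. If these terms are large, then $d_s$ predicts $d_t$. The
learner pays to observe losses at a few random times $s$ and tilts its later
choices in proportion to $\E[w_sw_t]d_s$. The expected profit is the same
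quadratic form, and the two cancel. The unknown coefficients are simulated on
an independent sample of contexts.

\paragraph{Rarely observed pairs.}
If only a fraction $1/m$ of the contexts observe a pair, the weights can be as
large as $m$. The tilt must then shrink by a factor $m$, and information about
the pair costs $m$ times more. A counting argument shows that this affects the
comparator with probability $\tO(\mu/m)$. With epochs of length $D$, the
information costs $\tO(\mu D)$ and the paid observations cost $\delta T/D$.
Balancing gives $\sqrt{\delta\mu T}$. Under one-sided feedback, an
exchangeability argument replaces $\mu$ by a polylogarithm.

\paragraph{Noise that cannot be exploited.}
For $K$ arms that reveal only themselves, shared noise leaves a useful
fraction $1/K^2$ of the rounds. We remove another factor $K$ with noise that is
constant along arithmetic progressions. Most trajectories of the chain observe
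each noise value about $K$ times. The trajectories on which that noise affects
the learner's own loss observe each value only once, so they cannot predict it.

\subsection{Related Work}

\paragraph{Feedback graphs and cross-learning.}
\citet{MS11} introduced feedback graphs, and \citet{Alon15} classified their
minimax rates. Cross-learning is due to \citet{Bal19}, and \citet{Han24}
combined it with graph feedback. The closest results are the i.i.d.\ bounds of
\citet{SZ23} and \citet{HH25}. We take from them the idea of freezing the
observation rule for an epoch while the played distribution keeps moving. For
stochastic losses and arbitrary contexts, \citet{Dann20} and \citet{Wen24}
obtain rates in terms of acyclic subgraphs of $G$ itself.

\paragraph{Dependent contexts.}
Coupling separated blocks of a mixing process with independent blocks is
classical \citep{Yu94}. \citet{BHF26} give a reduction for linear bandits with
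Markovian contexts. We know of no earlier tight rates for cross-learning with
Markovian contexts and adversarial losses.

\paragraph{Proof techniques.}
We use the information-theoretic analysis of Thompson sampling \citep{RV16},
its transfer to adversarial problems by minimax duality \citep{BDKP15,LS19},
and Hellinger distance as in \citet{FRSS22}. Sparse random observations serve
as loss predictors in \citet{HK11}. Masking a gap by noise shared among arms is
an idea of \citet{DDKP14}.

\section{Problem Setup and Preliminaries}

Let $K,T\ge2$. The learner knows a directed graph $G$ on $[K]$. We write
$N(a)$ for the in-neighborhood of $a$, and say that its members \emph{observe}
$a$. The graph is strongly observable, meaning that $N(a)$ contains $a$ or
contains every other arm. Its domination number $\delta$ is the least size of a
set meeting every $N(a)$. We fix such a set and assign each arm a
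\emph{dominator} in it that observes the arm. The greedy algorithm and Tur\'an's
theorem give $\delta=O(\alpha\log K)$; any two arms dominate all arms without
self-loops. The \emph{bandit graph} has $N(a)=\{a\}$, and the \emph{one-sided
graph} has $N(a)=\{1,\dots,a\}$.

A pair of distinct arms observes $a$ if it meets $N(a)$. The \emph{comparison
graph} has these unordered pairs as vertices, with an arc $\rho\to\rho'$ when
$\rho$ observes both arms of $\rho'$. Strong observability says exactly that
every pair has a self-loop. Let $\mu$ be the largest number of pairs that
induce an acyclic subgraph, ignoring self-loops. The bandit graph has
$\delta=K$ and $\mu=\binom K2$.

The contexts $c_1,\dots,c_T$ form a stationary Markov chain on $[M]$, with
unknown transition matrix $P$ and stationary law $\nu$. They are not affected
by the learner. The learner knows an integer $\tau\ge1$ such that
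$\max_c\|P^\tau(c,\cdot)-\nu\|_{\rm TV}\le1/4$. By submultiplicativity,
\begin{equation}\label{eq:mix}
\max_c\|P^L(c,\cdot)-\nu\|_{\rm TV}\le T^{-2}
\qquad\text{for }L=\tau\lceil2\log_2T\rceil .
\end{equation}

Losses $\ell_{t,c}(a)\in[0,1]$ are fixed in advance. In round $t$ the learner
sees $c_t$ and plays $A_t$. It then sees $\ell_{t,c}(a)$ for all $c$ and all
$a$ with $A_t\in N(a)$. Its regret against $\pi:[M]\to[K]$ is
\[
\Reg_T(\pi)=\E\sum_{t=1}^T\bigl(\ell_{t,c_t}(A_t)-\ell_{t,c_t}(\pi(c_t))\bigr).
\]
Throughout, $\iota=20\log(KT)$.

\section{Algorithm}

We begin with two simple strategies. They turn out to be optimal among bounds
that depend on the graph only through $\alpha$.

\subsection{Warm-up: thinning and pure exploration}

\begin{proposition}\label{prop:warm}
Regret $\tO(\min\{\sqrt{\alpha\tau T},\alpha^{1/3}T^{2/3}\})$ is achievable,
where $\tO$ also hides logarithms of $M$.
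\end{proposition}

\begin{proof}
Theorem 1 of \citet{HH25} gives regret $\tO(\sqrt{\alpha T})$, up to logarithms
of $M,K,T$, in our model with i.i.d.\ contexts. Assume $L\le T$, since
otherwise the first bound is trivial. Run one copy of their algorithm on each
residue class of rounds modulo $L$. By \eqref{eq:mix}, replacing each copy's
contexts by i.i.d.\ ones changes the total regret by $O(1)$. The total is thus
$L\cdot\tO(\sqrt{\alpha T/L})$.

For the second bound, play a uniform member of the dominating set with
probability $\gamma$. Otherwise follow exponential weights for the current
context. Update every context with learning rate $\eta$, using
importance-weighted estimates from the exploration rounds only. The weights
are independent of the contexts, so the usual bound can be averaged over $\nu$.
It gives $\gamma T+\eta^{-1}\log K+\eta\delta T/\gamma$, which optimizes to
$O((\delta\log K)^{1/3}T^{2/3})$.
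\end{proof}

\subsection{From a Markov chain to independent blocks}\label{sec:reduce}

\paragraph{The block model.}
Cut time into \emph{blocks} of $L$ rounds, and give the odd and even blocks to
two separate learners. By \eqref{eq:mix} and the Markov property, the blocks of
either learner are within total variation $1/T$ of i.i.d.\ blocks. At a cost of
$O(1)$ in regret, we may assume they are i.i.d. Each position in a block has
law $\nu$, and we assume nothing about dependence inside a block.

Let $n$ be a power of two such that $D=nL$ satisfies $\delta\le D\le T$. The
learner plays arbitrarily on its first $n$ blocks, at cost at most $D$, and
stores their contexts as a \emph{reference sample}. It then plays
$E=\lceil T/D\rceil$ \emph{epochs} of $n$ blocks. Rounds beyond the true
horizon are given zero losses.

\paragraph{Minimax duality.}
We may assume binary losses, because the learner can round each observed loss
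at random. There are then finitely many deterministic strategies. An
environment $\omega$ consists of a block law, a loss table and a comparator
$\pi$. By the minimax theorem for games in which one player has finitely many
pure strategies, it suffices to bound the Bayesian regret for every finitely
supported prior on $\omega$, using a learner that knows the prior. We fix such
a prior.

\subsection{Algorithm statement}

\paragraph{Labels and posteriors.}
Each environment assigns each context a \emph{label} $J(\omega,c)$ in a set
$\cK$ of size at most $2KT$. A label $k$ specifies an arm $a(k)$, and
$a(J(\omega,c))=\pi(c)$. For general graphs the label is just this arm.

Draw a \emph{test context} $c^\star\sim\nu$, independent of the interaction
given $\omega$, and put $J=J(\omega,c^\star)$. Let $\cF_e$ be the data stored in
epochs before $e$, as listed in Algorithm 1. It does not include the reference
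sample. Define
\[
p_{e,c}(k)=\Prob(J=k\mid\cF_e,\ c^\star=c).
\]
For a set $A$ of arms, $p_{e,c}(A)$ is the mass of the labels whose arm is in
$A$.

\paragraph{Plans and weights.}
Consider an epoch $e$, a context $c$, and an unordered pair of labels $k,k'$
with distinct arms $a,a'$. A \emph{plan} assigns to them a \emph{level}
$m\in\{1,2,4,\dots,2n\}$ and a \emph{threshold} $q\in[1/D,1]$, both determined
by $\cF_e$. The quantities below depend on $(e,c,k,k')$, which we omit from the
notation.

Suppose $m\le n$. Split the epoch into groups of $m$ consecutive blocks. A
\emph{cell} $\Gamma$ consists of the $m$ rounds of a group that have the same
position in their blocks. The contexts in a cell are i.i.d. For $t\in\Gamma$ set
\[
g_t=\min\{p_{e,c_t}(N(a)),\,p_{e,c_t}(N(a'))\},\qquad
g(\Gamma)=\sum_{s\in\Gamma}g_s,\qquad
w_t=\frac{m\,g_t}{g(\Gamma)}\one\{g(\Gamma)\ge q\}.
\]
A cell with $g(\Gamma)<q$ is \emph{dropped}, and its weights are zero.

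\paragraph{The simulated kernel.}
Compute weights $w'$ by the same formula with the reference sample in place of
the epoch's contexts. Let $\sigma$ rotate the blocks cyclically by one step
inside every group, and put
\[
Q_{st}=\frac1{m^2}\sum_{i=0}^{m-1}w'_{\sigma^is}\,w'_{\sigma^it}.
\]
The weights in a cell sum to at most $m$, so $0\le Q_{st}\le1$. If $m=2n$ or
$a=a'$, put $Q=0$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: posterior sampling with probes and duels (epoch $e$).}

Assign distinct uniformly random rounds of the epoch to the $\delta$ members of
the dominating set. In each round $t$, observe $c=c_t$ and toss a fair coin.
\begin{enumerate}
\item \emph{Record.} On heads, draw $k\sim p_{e,c}$ and play $a(k)$.
\item \emph{Probe.} On tails, if round $t$ is assigned to an arm, play that arm.
\item \emph{Duel.} Otherwise draw $k,k'\sim p_{e,c}$ independently, with arms
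$a,a'$. Let $I_s(a)$ indicate that round $s$ of this epoch probed the dominator
of $a$, and compute
\[
\theta_t=\sum_{s<t}Q_{st}\bigl(I_s(a)\ell_{s,c}(a)-I_s(a')\ell_{s,c}(a')\bigr).
\]
Play $a$ with probability $(1-\theta_t)/2$, and $a'$ otherwise.
\end{enumerate}
Store the contexts, the coins, the assigned rounds, and the actions and
feedback of record and probe rounds.
\end{minipage}}
\end{center}

Each dominator is probed at most once per epoch, so $|\theta_t|\le1$.

\section{Analysis}

\begin{theorem}[Formal upper bounds]\label{thm:upper}
For every strongly observable $G$ and all $M,\tau,T$, there is a learner such
that, for every chain, loss table and policy $\pi$ as above,
\[
\Reg_T(\pi)=\tO\bigl(\sqrt{\delta\mu T}+\mu(\tau^2T)^{1/3}\bigr).
\]
For the one-sided graph there is a learner with
$\Reg_T(\pi)=\tO(\sqrt T+(\tau^2T)^{1/3})$. The hidden factors are absolute
constants and powers of $\log(KT)$.
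\end{theorem}

We outline the argument here and prove each step in the appendix. From now on,
plans and weights are those of the test context. Let $\cG_e$ be generated by
$\cF_e$ and $c^\star$, and write $p_e=p_{e,c^\star}$. Sums over $k,k'$ range
over ordered pairs of labels with distinct arms, and sums over $t$ range over
the current epoch.

\paragraph{Estimating differences.}
Put $d_t(k,k')=\ell_{t,c^\star}(a)-\ell_{t,c^\star}(a')$ and
\[
\widehat\ell_t(a)=\frac{2\ell_{t,c^\star}(a)}{p_{e,c_t}(N(a))}
\one\{t\text{ is a record round},\ A_t\in N(a)\},
\]
with $0/0=0$. At a level $m\le n$, let $Z_e(k,k')$ be
$\sum_tw_t(\widehat\ell_t(a)-\widehat\ell_t(a'))$ clipped to
$[-2\iota Dm,2\iota Dm]$. At level $2n$, use the probes:
\[
Z_e(k,k')=2D\sum_t\bigl(I_t(a)\ell_{t,c^\star}(a)-I_t(a')\ell_{t,c^\star}(a')\bigr).
\]
Set $Z_e=0$ when $a=a'$. Then $Z_e$ is antisymmetric and
$\cG_{e+1}$-measurable. Let $\mathrm{drop}_e(k,k')$ be the fraction of cells
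that are dropped, taken to be zero at level $2n$ or when $a=a'$.

\paragraph{Regret decomposition.}
Define
\begin{align*}
\TS&=\E\sum_{e,k}p_e(k)\sum_td_t(k,J),&
\Gain&=\E\sum_e\sum_{k,k':\,m\le n}p_e(k)p_e(k')\frac{\ip{w,d}^2}{16Dm},\\
\Est&=\E\sum_{e,k}p_e(k)Z_e(k,J),&
\Drop&=\E\sum_{e,k}p_e(k)\,\mathrm{drop}_e(k,J).
\end{align*}
Lemmas \ref{lem:gain} and \ref{lem:bias} bound the Bayesian regret of the $E$
epochs by
\begin{equation}\label{eq:decomp}
\TS-\Gain+(\delta+1)E\ \le\ (\Est-\Gain)+D\cdot\Drop+(\delta+2)E .
\end{equation}

\paragraph{The role of each term.}
$\TS$ is the regret of sampling from the frozen posterior, and $\Est$ is its
estimate. $\Drop$ measures the bias of that estimate. $\Gain$ is the profit of
the duels. It cancels the only part of $\Est$ that involves correlations inside
a block.

For $\kappa,V\ge1$, call a plan \emph{$(\kappa,V)$-admissible} if:
\begin{enumerate}
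\item[(P1)] For each level $m\le n$ there are $\cG_e$-measurable sets
$S_{e,m}\subseteq\cK$, increasing in $e$, such that every pair of level $2m$ in
epoch $e$ meets $S_{e,m}$, and $\Prob(J\in S_{E,m})\le\kappa/m$.
\item[(P2)] In every epoch, $\sum_{k,k'}p_e(k)p_e(k')/q\le V$.
\item[(P3)] $\Drop\le\kappa+VE/D$.
\end{enumerate}

\begin{proposition}\label{prop:plan}
With a $(\kappa,V)$-admissible plan, the Bayesian regret is
\[
\tO\bigl(\kappa D+(\delta+V)T/D+\kappa L\sqrt{T/D}\bigr).
\]
\end{proposition}

Appendix \ref{app:general} constructs a plan with $\kappa=O(\iota^2\mu)$ and
$V=1$ for every strongly observable graph. Appendix \ref{app:onesided}
constructs one with $\kappa=O(\iota^3)$ and $V=O(\iota^2)$ for the one-sided
graph. Theorem \ref{thm:upper} follows by choosing $D$.

\section{Lower Bounds}

\begin{theorem}[Formal lower bounds]\label{thm:lower}
There is an absolute constant $C$ such that, in each case below, some
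stationary chain with mixing time at most $\tau$ has the following property.
Every learner, even one that knows the chain, suffers the stated regret for
some loss table and policy.
\begin{enumerate}
\item[(a)] For $2\le\alpha\le T$ and every $\tau$, the regret is
$\widetilde\Omega(\min\{\sqrt{\alpha\tau T},\alpha^{1/3}T^{2/3}\})$ on some
graph with all self-loops and independence number at most $\alpha$. Here
$K,M\le2T$.
\item[(b)] On the bandit graph with $\tau\le K$ and $T\ge K^4$, the regret is
$\Omega(\sqrt{K\tau T})$. Here $M\le T$.
\item[(c)] On the bandit graph with $K\ge C$ and $\tau,T\ge K^{C\log K}$, the
regret is $\Omega(K^{3/2}\sqrt T/\log K)$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) match Proposition \ref{prop:warm}. Part (c) matches Theorem
\ref{thm:upper} once $T\ge K^3\tau^4$. At the smallest admissible $\tau$ and
$T$, the logarithms hidden in the upper bound are powers of $\log K$, so the
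exponent $3/2$ is exact. The one-sided bound matches the $\Omega(\sqrt T)$ lower
bound for two experts. Together these statements give Theorem
\ref{thm:informal}.

\section{Conclusion}

Dependence among contexts makes comparisons between arms the relevant unit of
feedback. It can multiply the regret by $\sqrt\tau$, but on a fixed graph the
effect on the leading term saturates. Up to logarithms, the final factor is $K$
for standard cross-learning and $1$ for first-price auctions.

Several questions remain open. We do not know an efficient algorithm attaining
Theorem \ref{thm:upper}, or whether its term $(\tau^2T)^{1/3}$ is necessary. For
the bandit graph our bounds leave a gap when $K<\tau<K^{C\log K}$. Finally,
$\sqrt{\delta\mu}$ is not the right coefficient for every graph, as the
one-sided graph shows, and we have no graph-by-graph characterization.

\begin{thebibliography}{99}\small
\bibitem[Alon et al.(2015)]{Alon15} N.~Alon, N.~Cesa-Bianchi, O.~Dekel, and
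T.~Koren. Online learning with feedback graphs: Beyond bandits. \emph{COLT}, 2015.
\bibitem[Auer et al.(2002)]{Auer02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and
R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J.\ Comput.}, 2002.
\bibitem[Balseiro et al.(2019)]{Bal19} S.~Balseiro, N.~Golrezaei, M.~Mahdian,
V.~Mirrokni, and J.~Schneider. Contextual bandits with cross-learning.
\emph{NeurIPS}, 2019.
\bibitem[Bubeck et al.(2015)]{BDKP15} S.~Bubeck, O.~Dekel, T.~Koren, and
Y.~Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension.
\emph{COLT}, 2015.
\bibitem[Buyukkalayci et al.(2026)]{BHF26} K.~Buyukkalayci, O.~Hanna, and
C.~Fragouli. Mixing makes Markovian contexts cheap for linear bandits.
arXiv:2603.12530, 2026.
\bibitem[Dann et al.(2020)]{Dann20} C.~Dann, Y.~Mansour, M.~Mohri, A.~Sekhari,
and K.~Sridharan. Reinforcement learning with feedback graphs. \emph{NeurIPS}, 2020.
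\bibitem[Dekel et al.(2014)]{DDKP14} O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres.
Bandits with switching costs: $T^{2/3}$ regret. \emph{STOC}, 2014.
\bibitem[Foster et al.(2022)]{FRSS22} D.~Foster, A.~Rakhlin, A.~Sekhari, and
K.~Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.
\bibitem[Han et al.(2024)]{Han24} Y.~Han, T.~Weissman, and Z.~Zhou. Optimal
no-regret learning in repeated first-price auctions. \emph{Operations Research}, 2024.
\bibitem[Hazan and Kale(2011)]{HK11} E.~Hazan and S.~Kale. Better algorithms
for benign bandits. \emph{JMLR}, 2011.
\bibitem[Huang and Huang(2025)]{HH25} R.~Huang and Z.~Huang. Nearly tight
bounds for cross-learning contextual bandits with graphical feedback.
arXiv:2502.04678, 2025.
\bibitem[Lattimore and Szepesv\'ari(2019)]{LS19} T.~Lattimore and
C.~Szepesv\'ari. An information-theoretic approach to minimax regret in partial
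monitoring. \emph{COLT}, 2019.
\bibitem[Mannor and Shamir(2011)]{MS11} S.~Mannor and O.~Shamir. From bandits
to experts: On the value of side-observations. \emph{NeurIPS}, 2011.
\bibitem[Russo and Van Roy(2016)]{RV16} D.~Russo and B.~Van Roy. An
information-theoretic analysis of Thompson sampling. \emph{JMLR}, 2016.
\bibitem[Schneider and Zimmert(2023)]{SZ23} J.~Schneider and J.~Zimmert.
Optimal cross-learning for contextual bandits with unknown context
distributions. \emph{NeurIPS}, 2023.
\bibitem[Wen et al.(2024)]{Wen24} Y.~Wen, Y.~Han, and Z.~Zhou. Stochastic
contextual bandits with graph feedback: From independence number to MAS number.
\emph{NeurIPS}, 2024.
\bibitem[Yu(1994)]{Yu94} B.~Yu. Rates of convergence for empirical processes of
stationary mixing sequences. \emph{Ann.\ Probab.}, 1994.
\end{thebibliography}

\appendix

\section{Conventions and Information Bounds}

Write $\E_e$ for expectation given $\omega$ and $\cG_e$. Under $\E_e$, the
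label $J$, the differences $d_t$ and the plan are fixed. The blocks of epoch
$e$ and the reference blocks are i.i.d., because the stored data never depend
on the reference sample. The posterior $p_e$ is a martingale for $(\cG_e)$.
Define
\[
h_e(k)=\bigl(\sqrt{p_{e+1}(k)}-\sqrt{p_e(k)}\bigr)^2,\qquad
h_e(S)=\sum_{k\in S}h_e(k),\qquad h_e=h_e(\cK).
\]
There are at most $\iota$ levels, and $E\le\min\{T,2T/D\}$.

\begin{lemma}[Information bounds]\label{lem:info}
\leavevmode
\begin{enumerate}
\item[(a)] $\E[\sum_{i\ge e}h_i\mid\cG_e]\le\iota$ for every $e$.
\item[(b)] Let $f:\cK\to[0,b]$ be $\cG_{e+1}$-measurable. Each of $\E f(J)$ and
$\E\ip{p_e,f}$ is at most twice the other plus $2b\,\E h_e$.
\item[(c)] If the sets $S_e$ are $\cG_e$-measurable and increasing, then
\[
\E\sum_e\bigl(h_e(S_e)+p_e(S_e)h_e\bigr)\le O(\iota^2)\bigl(\Prob(J\in S_E)+1/T\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
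We have $(\sqrt y-\sqrt x)^2\le y\log(y/x)-y+x$. Since $p_e(k)$ is a martingale
in $[0,1]$, telescoping gives
\begin{equation}\label{eq:ent}
\E\Bigl[\sum_{i\ge e}h_i(k)\Bigm|\cG_e\Bigr]\le p_e(k)\log\frac1{p_e(k)}.
\end{equation}
Summing over $k$ proves (a), as $\log|\cK|\le\iota$. For (b), use
$\E f(J)=\E\ip{p_{e+1},f}$ and the inequality $y\le2x+2(\sqrt y-\sqrt x)^2$ in
both directions.

For (c), apply \eqref{eq:ent} at the first epoch with $k\in S_e$, and use
$x\log(1/x)\le\iota x+\exp(-\iota)$. Summing over $k$ gives
$\E\sum_eh_e(S_e)\le\iota\Prob(J\in S_E)+|\cK|\exp(-\iota)$.
Next put $y_e=\E[h_e\mid\cG_e]$ and $Y=\sum_ey_e$. Then
\[
\E\sum_ep_e(S_e)h_e=\E\sum_e\one\{J\in S_e\}y_e
\le2\iota^2\Prob(J\in S_E)+\E(Y-2\iota^2)_+ .
\]
We finish with Khasminskii's moment argument. Since
$Y^l\le l!\sum_{e_1\le\dots\le e_l}y_{e_1}\cdots y_{e_l}$, applying (a) from
the last index to the first gives $\E Y^l\le l!\,\iota^l$. Hence
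$\E\exp(Y/(2\iota))\le2$, and $\E(Y-2\iota^2)_+\le4\iota\exp(-\iota)$.
\end{proof}

\section{Gain: The Profit of the Duels}

\begin{lemma}\label{lem:gain}
The Bayesian regret of the $E$ epochs is at most $\TS-\Gain+(\delta+1)E$.
\end{lemma}

\begin{proof}
The rule used in round $t$, viewed as a function of the current context, is
determined by $\omega$, $\cF_e$, the reference sample, the coins and the
assigned rounds. Given $\omega$, all of these are independent of $c_t$. We may
therefore evaluate the rule and the comparator at $c^\star$ instead of $c_t$.

Charge each probe round the loss that a duel would have incurred. This changes
the loss by at most $\delta$ per epoch. A duel between $k$ and $k'$ has mean
loss equal to the average of their losses minus $\theta_td_t/2$. The coin of
round $t$ is independent of $\theta_t$. So the regret is at most
\[
\TS+\delta E-\frac14\E\sum_e\sum_{k,k'}p_e(k)p_e(k')\sum_t\theta_td_t .
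\]

Fix a pair of level $m\le n$; at level $2n$ we have $\theta_t=0$. Rotating the
reference blocks preserves their law and rotates the weights. Thus
$\overline Q=\E_eQ$ equals $\E_e[ww^\top]/m$. The probes are independent of
$Q$, and $\E_eI_s(a)=1/(2D)$. Therefore
\[
\E_e\sum_t\theta_td_t=\frac1{2D}\sum_{s<t}\overline Q_{st}d_sd_t
=\frac{d^\top\overline Qd-\sum_t\overline Q_{tt}d_t^2}{4D}
\ge\frac{\E_e\ip{w,d}^2}{4Dm}-\frac14 . \qedhere
\]
\end{proof}

\section{Bias and Estimation Error}

\begin{lemma}\label{lem:bias}
We have $\TS\le\Est+D\cdot\Drop+E$. Every pair of level $m\le n$ also satisfies
\begin{equation}\label{eq:second}
\E_eZ_e^2\le\E_e\ip{w,d}^2+4Dm/q .
\end{equation}
\end{lemma}

\begin{proof}
At level $2n$ the estimator is unbiased. Fix a pair of level $m\le n$, and
condition also on the contexts of the epoch. The unclipped estimator is then a
sum of independent terms with total mean $\ip{w,d}$. Both $\widehat\ell_t(a)$
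and $\widehat\ell_t(a')$ are nonnegative with second moment at most $2/g_t$.
So the variance is at most
\[
\sum_{t:\,w_t>0}\frac{4w_t^2}{g_t}
=\sum_{\Gamma\text{ not dropped}}\frac{4m^2}{g(\Gamma)}\le\frac{4Dm}q .
\]
Clipping only reduces the square, which proves \eqref{eq:second}.

The variable $U=\sum_tw_t\widehat\ell_t(a)/(2Dm)$ is a sum of independent terms
in $[0,1]$, because $q\ge1/D$. Its mean is at most $1/2$, so $\E_e\exp(U)\le3$.
The same holds for $a'$. Clipping therefore changes the mean of the estimator
by at most $12Dm\exp(-\iota)\le1$.

The contexts in a cell are exchangeable, and its weights sum to $m$ unless it
is dropped. Hence $\E_ew_t$ is the probability that the cell of $t$ is not
dropped. It follows that
$|\sum_td_t-\E_eZ_e|\le D\,\E_e\mathrm{drop}_e+1$. Apply this to $(k,J)$,
average over $k\sim p_e$, and sum over $e$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:plan}]
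Conditioning on $\cG_{e+1}$ and using antisymmetry of $Z_e$,
\[
\Est=\E\sum_e\sum_{k,k'}p_e(k)\bigl(p_{e+1}(k')-p_e(k')\bigr)Z_e(k,k').
\]
We have $|p_{e+1}(k')-p_e(k')|\le2\sqrt{p_e(k')h_e(k')}+h_e(k')$. So for any
$\lambda>0$ each summand is at most
\begin{equation}\label{eq:amgm}
p_e(k)p_e(k')\frac{Z_e^2}{\lambda}+(\lambda+|Z_e|)\,p_e(k)h_e(k').
\end{equation}
By (P1), the sum of $p_e(k)h_e(k')$ over pairs of level $2m$ is at most
$h_e(S_{e,m})+p_e(S_{e,m})h_e$. Over pairs of level $1$ it is at most $h_e$.
Lemma \ref{lem:info} thus gives, for every level $m$,
\begin{equation}\label{eq:level}
\E\sum_e\ \sum_{k,k'\text{ of level }m}p_e(k)h_e(k')=O(\iota^2\kappa/m).
\end{equation}

At levels $m\le n$ take $\lambda=16Dm$. By \eqref{eq:second} and (P2), the
first terms in \eqref{eq:amgm} total at most $\Gain+VE/4$. Since
$\lambda+|Z_e|=O(\iota Dm)$, the second terms total $O(\iota^4\kappa D)$ by
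\eqref{eq:level}.

At level $2n$ take $\lambda=\sqrt{DT}$, and note that $|Z_e|\le2D\le2\lambda$.
By (P1), these pairs have expected $p_e\otimes p_e$-mass at most $2\kappa/n$ in
each epoch. The first terms total $O(\kappa\sqrt{DT}/n)$, and the second terms
total $O(\iota^2\kappa\sqrt{DT}/n)$.

Since $\sqrt{DT}/n=L\sqrt{T/D}$, we obtain
$\Est-\Gain\le\tO(\kappa D+VE+\kappa L\sqrt{T/D})$. Substitute this and (P3)
into \eqref{eq:decomp}.
\end{proof}

\section{A Plan for Every Strongly Observable Graph}\label{app:general}

Labels are arms, and all thresholds equal $1$. Thus (P2) holds with $V=1$.
Levels will not depend on the context. Every pair has a counter $z_m$ for each
level $m\le n$, initially zero. Its level is the least $m\le n$ with $z_m<2m$,
or $2n$ if there is none.

After each epoch, do the following separately for each $m\le n$. Scan, in a
fixed order, the pairs that had level $m$ and at least one dropped cell. If the
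scanned pair has not yet been flagged in this scan, call it a \emph{trigger}
and \emph{flag} all its in-neighbors in the comparison graph, including itself.
At the end of the scan, add one to $z_m$ for every flagged pair.

\begin{lemma}[Counting triggers]\label{lem:count}
On every sample path there are at most $6m\mu$ triggers at level $m$, counted
with multiplicity over epochs.
\end{lemma}

\begin{proof}
A trigger has been flagged at level $m$ in at most $2m-1$ earlier epochs.
Select each epoch independently with probability $1/(2m)$. Keep a trigger if
its epoch is selected and none of those earlier epochs is. This has probability
at least $\frac1{2m}(1-\frac1{2m})^{2m-1}\ge\frac1{6m}$.

A kept trigger is not an in-neighbor of any earlier kept trigger. Within an
epoch this follows from the scan, and across epochs it follows from the rule
for keeping. So the kept triggers are distinct and induce an acyclic subgraph.
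There are at most $\mu$ of them, and taking expectations proves the claim.
\end{proof}

\begin{lemma}\label{lem:general}
This plan is $(O(\iota^2\mu),1)$-admissible.
\end{lemma}

\begin{proof}
For a pair $\rho=\{a,a'\}$ let
$s_e(\rho)=\sum_c\nu(c)\min\{p_{e,c}(N(a)),p_{e,c}(N(a'))\}$. Under $\E_e$, the
sum $g(\Gamma)$ has $m$ independent terms in $[0,1]$ with mean $s_e(\rho)$. The
cell is dropped with probability at most
$\E_e\exp(1-g(\Gamma))\le\exp(1-ms_e(\rho)/2)$. There are at most $2TK^2$
choices of epoch, pair and cell. Hence, with probability at least $1-1/T$, every
trigger at every level $m$ satisfies $s_e(\rho)\le2\iota/m$.

For each level-$m$ trigger $\{a,a'\}$ of epoch $e$, take whichever of $N(a)$
and $N(a')$ has smaller $p_e$-mass. Let $F_{e,m}$ be the union of these sets.
It is $\cG_{e+1}$-measurable. An in-neighbor of the trigger meets both $N(a)$
and $N(a')$, so every flagged pair meets $F_{e,m}$.

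Given $\omega$, the test context is independent of the stored data. Averaging
over it bounds $p_e(F_{e,m})$ by the sum of $s_e(\rho)$ over the triggers.
Lemma \ref{lem:count} and then Lemma \ref{lem:info}(a,b) give
\begin{equation}\label{eq:flags}
\sum_e\E p_e(F_{e,m})\le12\iota\mu+1,\qquad
\sum_e\Prob(J\in F_{e,m})=O(\iota\mu).
\end{equation}
If $\mathrm{drop}_e(k,J)>0$, then $\{k,J\}$ is flagged at its level $m$, so
$k$ or $J$ lies in $F_{e,m}$. Summing \eqref{eq:flags} over levels proves (P3).

Let $S_{e,m}$ consist of the arms that lie in $F_{i,m}$ for at least $m$ epochs
$i<e$. A pair of level $2m$ has been flagged at level $m$ at least $2m$ times,
so it meets $S_{e,m}$. Markov's inequality and \eqref{eq:flags} give
$\Prob(J\in S_{E,m})=O(\iota\mu/m)$, which proves (P1).
\end{proof}

\section{A Plan for One-Sided Feedback}\label{app:onesided}

Here the label also records how often the comparator observes its own arm. For
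an environment $\omega$, put $\Pi(a)=\nu\{c:\pi(c)\le a\}$. The label of $c$ is
$(a,m)$, where $a=\pi(c)$ and $m$ is the least level $m\le n$ with
$\Pi(a)\ge\iota/m$, or $2n$ if there is none. In epoch $e$ write
\[
F_{c,m}(a)=\sum_{b\le a}p_{e,c}(b,m),\qquad G_c(a)=\sum_mF_{c,m}(a).
\]
For labels $(a,m)$ and $(a',m')$ with $a<a'$, the plan assigns level $m$ and
threshold $q=\max\{F_{c,m}(a)/8,\,1/D\}$. For this pair $g_t=G_{c_t}(a)$.

\begin{lemma}\label{lem:onesided}
This plan is $(O(\iota^3),O(\iota^2))$-admissible.
\end{lemma}

\begin{proof}
For (P1), let $S_{e,m}$ be the set of labels with second coordinate $2m$. If
$J$ lies in it, then $\Pi(\pi(c^\star))<\iota/m$. This has probability at most
$\iota/m$, because $\Pi$ is the distribution function of $\pi(c^\star)$ given
$\omega$. For (P2), charge each pair to its label with the smaller arm:
\[
\sum_{k,k'}\frac{p_e(k)p_e(k')}q
\le2\sum_m\int_0^1\frac{dx}{\max\{x/8,1/D\}}=O(\iota^2).
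\]

For (P3), fix an epoch $e$, a level $m\le n$ and a cell of size $m$. Let
$x_1,\dots,x_m$ be its contexts and put $x_0=c^\star$. These $m+1$ contexts are
i.i.d.\ given $\omega$ and $\cF_e$. Write $F_i=F_{x_i,m}$ and $G_i=G_{x_i}$.
Let $u_i$ be the largest arm $a$ such that
\[
F_i(a)>8\max\Bigl\{\sum_{l\ne i}G_l(a),\ 1/D\Bigr\},
\]
or $0$ if there is none. Define
\[
A=\{(a,m):a\le u_0\},\qquad A'=\{(a,m):F_0(a)\le8/D\}.
\]
If the cell is dropped for a pair of level $m$, then the pair's label with the
smaller arm lies in $A\cup A'$. The set $A'$ is $\cG_e$-measurable, so
$\Prob(J\in A')=\E p_e(A')\le8/D$. It remains to bound
$X=\Prob(J\in A)$ and $Y=\E p_e(A)=\E F_0(u_0)$.

Let $f(k)=\#\{i\ge1:a(k)\le u_i\}$, a $\cG_{e+1}$-measurable function. If
$0<u_i\le u_l$ and $i\ne l$, then $F_l(u_l)>8G_i(u_l)\ge8F_i(u_i)$. All these
values lie in $(8/D,1]$. So at most $\iota$ of the $u_i$ are nonzero, and
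$f\le\iota$. Exchanging $x_0$ with $x_i$ in each summand gives
\begin{align*}
\E f(J)&=\E\,\#\{i\ge1:\pi(x_i)\le u_0\}\ \ge\ X-\exp(-\iota),\\
\E\ip{p_e,f}&=\E\sum_{i\ge1}G_i(u_0)\ \le\ Y/8 .
\end{align*}
For the first inequality, suppose $J=(a,m)$. Then $\Pi(a)\ge\iota/m$, so some
$i\ge1$ has $\pi(x_i)\le a$ except with probability
$(1-\iota/m)^m\le\exp(-\iota)$. If $J\in A$, this $i$ is counted. The second
inequality follows from the definition of $u_0$.

Applying Lemma \ref{lem:info}(b) to $f$ and to the indicator of $A$ gives
\[
X\le Y/4+2\iota\,\E h_e+\exp(-\iota),\qquad Y\le2X+2\,\E h_e .
\]
Hence $X+Y=O(\iota\,\E h_e+\exp(-\iota))$. Average over cells, sum over levels
and epochs, and use Lemma \ref{lem:info}(a). The result is
$\Drop=O(\iota^3+\iota E/D)$.
\end{proof}

\section{Assembly of the Upper Bounds}

Put $\kappa_0=\mu$ for a general graph. Put $\kappa_0=1$ for the one-sided
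graph, where also $\delta=1$. Let
\[
D_0=\max\bigl\{\sqrt{\delta T/\kappa_0},\ (L^2T)^{1/3}\bigr\}.
\]
Theorem \ref{thm:upper} asserts regret $\tO(\kappa_0D_0)$. This is trivial if
$\kappa_0D_0>T/2$. Otherwise $T\ge\kappa_0\delta$ and $T\ge L$, so
$D_0\ge\max\{\delta,L\}$. Choose a power of two $n$ with $D_0\le nL\le2D_0$.
Then $D=nL$ lies in $[\delta,T]$, and both $\delta T/D$ and
$\kappa_0L\sqrt{T/D}$ are at most $\kappa_0D$.

Proposition \ref{prop:plan} with Lemma \ref{lem:general} or
\ref{lem:onesided} gives Bayesian regret $\tO(\kappa_0D)$ for every prior. The
reductions of Section \ref{sec:reduce} complete the proof. \qed

\section{The Lower-Bound Construction}

Notation introduced in this section is independent of the upper-bound proofs.
Assume that $G$ has all self-loops. An arm \emph{touches} a pair if it observes
at least one of its arms. Two arms are \emph{adjacent} if either observes the
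other. Suppose a set $\cI$ of pairs, integers $B,R\ge1$ and a number
$\zeta\le1$ satisfy the following.
\begin{enumerate}
\item[(L1)] No pair of $\cI$ observes both arms of another. Some arm $o$
touches no pair of $\cI$.
\item[(L2)] $\cI$ is partitioned into \emph{packings} of $B$ pairs each. Every
arm touches at most one pair of each packing.
\item[(L3)] For every arm, at most $\zeta|\cI|$ pairs of $\cI$ contain an arm
adjacent to it.
\item[(L4)] There are pairwise coprime integers $q_1,\dots,q_R\in[B/2,B]$ and
nonempty sets $V_1,\dots,V_B\subseteq[R]$, none contained in another.
\end{enumerate}

\begin{proposition}\label{prop:lower}
For an integer $W\ge2$, put
\[
H=\prod_vq_v,\qquad S=HW,\qquad r=\frac1{B|\cI|}+\frac\zeta W .
\]
Suppose $T\ge\max\{S/r,\ S(1+\log K)/\zeta,\ \zeta^2/r^3\}$. There is a
stationary chain with $1+2S|\cI|$ states and mixing time at most $44S$ on which
every learner has worst-case regret $\Omega(R^{-1}\sqrt{T/r})$.
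\end{proposition}

\subsection{The chain and the losses}

\paragraph{The chain.}
The states are $\star$ and all triples $(\cP,i,x)$, where $\cP$ is a packing,
$i\in[B]$ and $0\le x<2S$. The chain leaves $\star$ with probability $1/S$ and
then moves to $(\cP,i,0)$ with $(\cP,i)$ uniform. The counter $x$ increases by
one in each round, and after $x=2S-1$ the chain returns to $\star$.

From any state, the chain is at $\star$ after $2S$ steps with probability at
least $(1-1/S)^{2S}\ge1/16$. Since $(15/16)^{22}<1/4$, its mixing time is at
most $44S$.

States with $x<S$ are \emph{active}, and all others are \emph{idle}. Active
states have stationary probability $1/3$. Number the pairs of each packing from
$0$ to $B-1$. The active state $(\cP,i,x)$ receives the pair $\rho\in\cP$ with
number
\begin{equation}\label{eq:schedule}
\sum_{v\in V_i}(x\bmod q_v)\quad\text{modulo }B .
\end{equation}
Its \emph{type} is $(\rho,i)$. A \emph{run} is a maximal interval of active
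rounds. Given the times of the runs, their parameters $(\cP,i)$ are i.i.d.\ and
uniform.

\paragraph{Windows, columns and lines.}
Cut time into \emph{windows} of $S$ rounds, each made of $W$ periods of $H$
rounds. A \emph{column} consists of the rounds of a window with the same
residue modulo $H$. A \emph{$v$-line} consists of the $q_v$ rounds of a period
with the same residue modulo $H/q_v$. The rounds of a $v$-line take every
residue modulo $q_v$ once.

Runs are more than $S$ rounds apart, so a window meets at most one. If that run
has parameters $(\cP,i)$ and began at time $t_0$, use \eqref{eq:schedule} with
$x=t-t_0$ to \emph{schedule} a pair in every round $t$ of the window, active or
not. The schedule is constant on columns and on $v$-lines with $v\notin V_i$.
It is injective on $v$-lines with $v\in V_i$. In particular, each pair is
scheduled in at most a fraction $2/B$ of the rounds and of the columns.

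\paragraph{The losses.}
Let $0<\varepsilon\le1/24$. For each type $(\rho,i)$, with $\rho=\{j,j'\}$ in a
fixed order, draw the following independently: a uniform sign $\sigma$, a
variable $Y$ for each column, and a variable $X_v$ for each $v$-line with
$v\in V_i$. The variables $Y$ and $X_v$ have density
$\varphi(x)=16\cos^2(8\pi x)$ on $[-1/16,1/16]$.

In each round, all states of this type share one loss vector. Arms $j$ and $j'$
have fresh Bernoulli losses with respective means
\[
\frac12+Y+\frac1R\sum_{v\in V_i}X_v+\varepsilon\sigma
\qquad\text{and}\qquad\frac12+Y,
\]
using the column and lines through that round. All other arms have loss $1$.
In idle states, $o$ has loss $0$ and all other arms have loss $1$. The
comparator $\pi$ plays $j$ if $\sigma=-1$, plays $j'$ if $\sigma=1$, and plays
$o$ in idle states. The table and $\pi$ are independent of the contexts, so it
suffices to bound the regret averaged over them.

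\subsection{The noise cannot be exploited}

Call a round \emph{paid} if it is active and $A_t$ is outside its pair, or if
it is idle and $A_t\ne o$. Let $\mathsf P$ be the expected number of paid
rounds. Let $\mathsf W$ be the expected number of active rounds with
$A_t\ne\pi(c_t)$.

\begin{lemma}\label{lem:exploit}
The average regret is at least $\mathsf P/4+\varepsilon\mathsf W$.
\end{lemma}

\begin{proof}
Condition on the context path. In an active round, measure losses relative to
$j'$. The comparator then has mean $-\varepsilon\one\{\sigma=-1\}$. A paid
round, active or idle, costs at least $7/16$. An unpaid active round costs
$\varepsilon\one\{A_t\ne\pi(c_t)\}$ plus the noise term
$\one\{A_t=j\}R^{-1}\sum_{v\in V_i}X_v$.

For $v\in V_i$, call $(t,v)$ \emph{exposed} if $j$ was observed in an earlier
round of the $v$-line through $t$. If it is not exposed, the history does not
involve $X_v$, which therefore has conditional mean zero.

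An unpaid round exposes nothing. If it is idle, it plays $o$. If it is active
and on the same line, it belongs to the same run and has a different pair of
the same packing. Its arm touches that pair and hence, by (L2), not $\rho$.

A paid round exposes at most one round for each $v$. Its arm touches at most
one pair of the window's packing, and that pair is scheduled at most once on
the line. The noise terms therefore total at least $-\mathsf P/16$ in
expectation. The regret is at least
$\frac38\mathsf P+\varepsilon(\mathsf W-\mathsf P)$, which proves the lemma.
\end{proof}

\subsection{The signs are hard to learn}

Fix the context path and a type $y=(\rho,i)$ with $\rho=\{j,j'\}$. Consider a
window that meets a run with parameters $(\cP',i')$. If $i'\ne i$, choose
$v\in V_i\setminus V_{i'}$; otherwise choose any $v\in V_i$. \emph{Mark} the
$v$-lines on which $\rho$ is scheduled. By periodicity, their union is a union
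of columns. Also mark each column outside this union whose scheduled pair
observes $j$.

Let $U_y$ be the number of marked lines and columns in all windows. Let
$\mathsf P_\rho$ be the expected number of paid rounds whose arm touches $\rho$,
given the path.

\begin{lemma}\label{lem:tv}
Given the path, the laws of the interaction under the two signs of type $y$ are
within total variation $O(\varepsilon R\sqrt{U_y}+\varepsilon\sqrt{\mathsf P_\rho})$.
\end{lemma}

\begin{proof}
Change variables by adding $R\varepsilon\sigma$ to $X_v$ on marked lines and
$\varepsilon\sigma$ to $Y$ on marked columns. The function $\sqrt\varphi$ is
Lipschitz with bounded support, so a shift by $s$ has squared Hellinger
distance $O(s^2)$. This distance is subadditive over products. The two laws of
the new variables are therefore within total variation
$O(\varepsilon R\sqrt{U_y})$.

In the new variables, the mean of $j$ does not involve $\sigma$ on marked lines
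or marked columns. These cover every unpaid observation of $j$. The mean of
$j'$ involves $\sigma$ only on marked columns. There the scheduled pair differs
from $\rho$ and observes $j$, so by (L1) it does not observe $j'$. Thus, given
the new variables, only paid rounds that touch $\rho$ have feedback depending
on $\sigma$.

In such a round the Bernoulli means lie in $[1/4,3/4]$ and differ by at most
$2\varepsilon$ between the signs. Compare the law under $\sigma=1$ with a hybrid
law that draws the new variables under $\sigma=1$ and the feedback under
$\sigma=-1$. The chain rule bounds their relative entropy by
$O(\varepsilon^2\mathsf P_\rho)$. Pinsker's inequality and the triangle
inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $t$ be an active round of type $y_t=(\rho_t,i)$. Condition on the times of
all runs and on the parameters of the run containing $t$. The windows meeting
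that run contribute at most $4S$ marks. Any other run has $\rho_t$ in its
packing with probability $B/|\cI|$. In that case a window of it has at most
$2S/B$ marked lines if $i'=i$, which has probability $1/B$. If $i'\ne i$, it has
at most $4S/B^2$, because the schedule is constant on the chosen lines. By
(L3), a uniform packing has on average at most $\zeta B$ pairs that observe $j$.
So the window has on average at most $2\zeta H$ marked columns. In total each
such window contributes at most $6rS$ marks on average. There are at most
$2T/S$ windows, so the conditional mean of $U_{y_t}$ is at most
\[
4S+12rT\le16rT .
\]

Let $\Lambda$ be the maximum, over arms, of the number of active rounds whose
pair the arm touches. Given the times of the runs, each arm's count is a sum of
at most $2T/S$ independent terms in $[0,S]$, each of mean at most $2\zeta S$.
The exponential-moment bound for a maximum gives
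$\E\Lambda=O(\zeta T+S\log K)=O(\zeta T)$. Each paid round is counted at most
$\Lambda$ times in $\sum_t\mathsf P_{\rho_t}$. Two applications of
Cauchy--Schwarz give
\[
\E\sum_{t\text{ active}}\sqrt{\mathsf P_{\rho_t}}
\le\sqrt{T\,\mathsf P\,\E\Lambda}=O\bigl(T\sqrt{\zeta\mathsf P}\bigr).
\]

In an active round, $A_t\ne\pi(c_t)$ with probability at least
$(1-\mathrm{TV})/2$, where $\mathrm{TV}$ is the distance in Lemma \ref{lem:tv}.
Hence
\[
\mathsf W\ge T\Bigl(\frac16-O\bigl(\varepsilon R\sqrt{rT}\bigr)
-O\bigl(\varepsilon\sqrt{\zeta\mathsf P}\bigr)\Bigr).
\]
Take $\varepsilon=c_0/(R\sqrt{rT})$ for a small absolute constant $c_0$; this is
at most $c_0$ because $rT\ge1$. If $\mathsf P\ge\varepsilon T$, Lemma
\ref{lem:exploit} gives regret at least $\varepsilon T/4$. Otherwise
$\varepsilon^2\zeta\mathsf P\le\varepsilon^3\zeta T\le c_0^3$, because
$T\ge\zeta^2/r^3$. Then $\mathsf W\ge T/12$, and the regret is at least
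$\varepsilon T/12$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

For $B=1$, condition (L2) is trivial, and (L4) holds with $R=q_1=1$ and
$V_1=\{1\}$. Then $S=W$. We also use the lower bound $\Omega(\sqrt{KT})$ for the
bandit graph with one context and $T\ge K\ge2$ \citep{Auer02}.

\paragraph{Part (a).}
Let $W=\lfloor\min\{\tau/44,(T/\alpha)^{1/3}\}\rfloor$. The claimed rate is
$O(\sqrt{\alpha(W+1)T})$. If $W<\log(6T)$, it follows from the bandit graph on
$\alpha$ arms.

Otherwise let $g=\lfloor\alpha/2\rfloor$. Take $2g$ disjoint one-sided graphs,
each with $W+1$ arms, and group them two by two. In each group, pair arm $l$ of
the first graph with arm $W+1-l$ of the second, for $l\in[W]$. Pair $l$ observes
both arms of pair $l'$ only if $l\le l'$ and $l'\le l$. Let $o$ be the last arm
of one of the graphs. The conditions hold with $B=1$, $|\cI|=gW$ and
$\zeta=1/g$, so $r=2/(gW)$. Both $K$ and $M$ are at most $2T$. The three
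requirements on $T$ follow from $T\ge\alpha W^3$ and $W\ge1+\log K$.
Proposition \ref{prop:lower} gives $\Omega(\sqrt{\alpha WT})$.

\paragraph{Part (b).}
For $\tau<88$, use the one-context bound. Otherwise let
$s=\lfloor(K-1)/2\rfloor$. Take two disjoint sets of $s$ arms and one further
arm $o$. Let $\cI$ consist of the $s^2$ pairs with one arm in each set. Then
(L1) holds, and (L3) holds with $\zeta=1/s$. With $B=1$ and
$W=\lfloor\tau/44\rfloor$ we have $1/(sW)\le r=O(1/(K\tau))$. The requirements
on $T$, and the bound on $M$, follow from $T\ge K^4$.

\paragraph{Part (c).}
Use the same $\cI$, now split into $s$ perfect matchings, so that $B=s$. Let
$R=2\lceil\log_2B\rceil$. Since $\binom R{R/2}\ge B$, we can take
$V_1,\dots,V_B$ to be distinct sets of size $R/2$. For large $B$ the interval
$[B/2,B]$ contains at least $R$ primes, by the prime number theorem. Take these
as the $q_v$, and set $W=B^2$. Then $r=2/B^3$ and $S\le B^{R+2}$. The mixing
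time and all requirements on $T$ are $K^{O(\log K)}$. Proposition
\ref{prop:lower} gives regret $\Omega(K^{3/2}\sqrt T/\log K)$. \qed

\end{document}
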